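\documentclass[aps,10pt,nofootinbib,notitlepage,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sharp thermodynamic bounds on finite models with black-box update rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Information theory allows a pattern whose $\varepsilon$-machine is logically reversible to be generated, consumed and forecast without dissipation.
I show that all three limits are out of reach when the machine can only be evaluated forwards, and find the bounds that replace them.
The patterns have $\ell$-bit symbols, entropy rate $h<\ell$, and an $m$-bit state updated by random permutations.
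The devices are classical and exact, handle one symbol per step, and have $M$ bits of memory, where $m\log m\ll M\le 2^{o(m)}$.
They know the permutations only through $2^{o(m)}$ black-box calls per step and $2^{o(m)}$ bits of built-in advice.
For almost every such pattern, the least dissipation per symbol, in bits and to leading order, is $\ell m/M$ for a generator, $hm/M$ for a consumer, and $h$ for a forecaster that displays the current state.
I also give an explicit pattern, based on modular squaring, for which any circuit of three-bit gates that forecasts with appreciably less than one bit of heat per symbol can be used to factor the modulus.
\end{abstract}
\maketitle

\section{Introduction}
A machine that writes a pattern onto a tape, or wipes one off, exchanges work with its surroundings.
Landauer's principle~\cite{Landauer} ties the least such work to the pattern's entropy rate~\cite{MJ,BMC16}.
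A machine that reaches only one cell at a time must also carry a model of the pattern, and keeping this model up to date can cost more~\cite{GTVG}.
The excess is called dissipation.

Garner~\cite{Garner} studied three kinds of finite model: generators, consumers and forecasters.
He identified a generator's dissipation with the cryptic information it discards.
He also showed that adding a delay buffer to any finite $\varepsilon$-machine makes this cost zero or arbitrarily small.
Boyd, Mandal and Crutchfield~\cite{BMC18} reached zero dissipation with retrodictive generators and predictive consumers, and Loomis and Crutchfield~\cite{LC} characterized the classical generators that dissipate nothing.

These results assume that any stochastic map can be built at its Landauer cost.
For instance, the delay-buffer generator resets its previous causal state for free, because that state is a function of the rest of its memory.
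But this function runs the $\varepsilon$-machine backwards, and it may be hard to compute even when the forward update is easy.
Could a different design, or a longer buffer, avoid the difficulty?

The closest earlier results come from reversible computing.
Bennett~\cite{Bennett89} showed how to iterate a function reversibly using checkpoints.
Li, Tromp and Vit\'anyi~\cite{LV,LTV} traded memory against erasures within his pebble game, where the erasure rate falls exponentially with the number of checkpoints stored.
Frank and Ammer~\cite{FA} proved black-box time--space lower bounds for fully reversible machines.
In thermodynamics, the cost of splitting a computation into gates is studied in Refs.~\cite{WK,Condon}, and Zhao, Zhang and Preskill~\cite{ZZP} showed that cryptographic hardness can obstruct the efficient erasure of quantum states at Landauer's limit.
The present problem differs from pebbling in two ways.
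The symbols that drive the computation leave on the tape, so they are unavailable for uncomputing it.
Also, a stochastic device can earn work by randomizing its memory, so counting erasures does not bound its cost.

In this article, I determine the leading-order dissipation of all three finite models for a random family of patterns whose update rule is a black box.
Section~\ref{sec:setting} introduces the patterns, for which every information-theoretic bound above is zero, and the devices.
Section~\ref{sec:lower} gives lower bounds for devices with subexponential memory and subexponentially many calls, and Sec.~\ref{sec:upper} matches them, leading constants included.
With an $m$-bit causal state and $M\gg m\log m$ bits of memory, generators and consumers dissipate in proportion to $m/M$, with different constants.
Forecasters dissipate the whole entropy rate.
These bounds need no complexity assumption.
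Finally, Sec.~\ref{sec:factor} removes the black box for forecasters built from small gates, by a reduction from factoring.

\section{Setting}
\label{sec:setting}
Logarithms are base two, and work is measured in units of $k_{\rm B}T_{\rm bath}\ln2$.
As in Ref.~\cite{Garner}, all configurations of memory and tape have equal energy.

\subsection{Permutation patterns.}
Fix integers $h,c\ge1$, and put $\ell=h+c$.
A \emph{state} is an $m$-bit string $s$, and its \emph{tag} $v(s)$ consists of its first $c$ bits.
There are $N=2^m$ states.
A \emph{rule} $\pi$ assigns a permutation $\pi_u$ of the states to each \emph{label} $u\in\{0,1\}^h$.
It defines a stationary pattern of $\ell$-bit symbols,
\begin{equation}
S_t=\pi_{U_t}(S_{t-1}),\qquad X_t=\big(v(S_{t-1}),U_t\big),
\label{eq:pattern}
\end{equation}
where $S_0,U_1,U_2,\ldots$ are independent and uniform.
Write $X_{a:b}=X_a\cdots X_b$.
Since $hT\le H(X_{1:T})\le hT+m$, the entropy rate is $h$.

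\subsection{Finite models with calls.}
\begin{definition}
A {\bf design} with $M$ bits of memory and $q$ calls is a finite list of operations on the memory and the $\ell$-bit cell under the head.
In each step the list is executed once and the tape then advances by one cell.
The operations are of two kinds.
\begin{enumerate}
\item A {\bf call} maps $(s,u,y)\mapsto(s,u,y\oplus\pi_u(s))$ on designated bits, and costs no work. The list contains at most $q$ calls.
\item An {\bf internal operation} is any stochastic map $\Lambda$ on the $M+\ell$ bits. It has a mean work cost $w(z)\in(-\infty,\infty]$ on input $z$, which obeys Landauer's principle:
\begin{equation}
\textstyle\sum_z p(z)w(z)\ge H(p)-H(\Lambda p)\quad\text{for every distribution }p.
\label{eq:landauer}
\end{equation}
\end{enumerate}
\end{definition}

All scratch space counts towards $M$.
The maps $\Lambda$ and costs $w$ belong to the design, so they stay the same when the rule changes.
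This expresses the fact that a physical operation is built once and then obeys Eq.~\eqref{eq:landauer} on whatever input it meets (compare Ref.~\cite{KW}).
Choosing the design to suit the rule is treated in Sec.~\ref{sec:upper}.

There is no limit on the number or complexity of the internal operations.
My constructions use only bijections ($w=0$), erasure of a bit ($w=1$), and drawing a fair bit into a blank one ($w=-1$, or $\infty$ if the bit is not blank).
Each may be controlled by other bits.

\begin{definition}
Fix a rule $\pi$, a design, and a distribution of the initial memory $R_0$, which may depend on $\pi$. The resulting device is
\begin{enumerate}
\item a {\bf generator} if cells enter blank and leave with the distribution of $X_1X_2\cdots$;
\item a {\bf consumer} if cells enter holding $X_1X_2\cdots$ and leave blank;
\item a {\bf forecaster} if cells enter holding $X_1X_2\cdots$ and leave unchanged, and a designated register of the memory $R_t$ holds $S_t$ after every step $t\ge0$.
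\end{enumerate}
For consumers and forecasters, $R_0$ may be correlated with $S_0$, but $U_1U_2\cdots$ is independent of $(R_0,S_0)$.
\end{definition}

Reference~\cite{Garner} asks that a forecaster's memory suffice to start a generator.
Displaying the state is the operational form of this requirement used here.

The change in the tape's entropy rate accounts for work $W_{\rm tape}=-h$, $h$ and $0$ per symbol in the three tasks respectively.
If $W_T$ is the mean work spent in the first $T$ steps, the \emph{dissipation} is
\begin{equation}
D=\liminf_{T\to\infty}W_T/T-W_{\rm tape}.
\end{equation}

\subsection{The information-theoretic limit.}
In the accounting of Ref.~\cite{Garner}, a step costs the decrease in the joint entropy of memory and cell.
By that measure these patterns are as favourable as possible.

\begin{lemma}
\label{lem:zero}
For every rule and each task, the memory $R_t=S_t$ gives an entropy decrease of exactly $W_{\rm tape}$ per step.
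For a fraction $1-o(1)$ of rules as $m\to\infty$, the $S_t$ are the causal states of the pattern and hold no cryptic information.
\end{lemma}
\begin{proof}
Both $(S_{t-1},X_t)$ and $(S_t,X_t)$ are in bijection with $(S_{t-1},U_t)$, and so have entropy $m+h$.
A state with a blank cell has entropy $m$.
This proves the first claim.

Two random permutations of $N$ points generate a group containing the alternating group with probability $1-o(1)$~\cite{Dixon}.
In that case the state chain is irreducible, and any two states are sent by some word of labels to states with different tags.
So Eq.~\eqref{eq:pattern} is the pattern's $\varepsilon$-machine.
Every finite $\varepsilon$-machine satisfies $H(S_L|X_{1:L})\to0$~\cite{TC}.
Here $H(S_0|X_{1:L})=H(S_L|X_{1:L})$, so the future determines $S_0$.
The cryptic information, which is the mutual information of $S_0$ and the past given the future, is therefore zero.
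\end{proof}

A design can reach this limit with $O(m)$ bits and $O(2^m)$ calls, by finding $\pi_u^{-1}(s)$ through exhaustive search.
The question is what can be done with far fewer calls.

\section{Thermodynamic bounds}
\subsection{The cost of a rule that only runs forwards.}
\label{sec:lower}
Define
\begin{equation}
D^*=\begin{cases}
\ell m/M&\text{for generators,}\\
hm/M&\text{for consumers,}\\
h&\text{for forecasters.}
\end{cases}
\end{equation}

\begin{theorem}
\label{thm:lower}
For all $h,c\ge1$ and $0<\delta<1$ there are $\gamma>0$ and $m_0$ with the following property.
Let $m\ge m_0$, and fix a task and a design with $m/\gamma\le M\le2^{\gamma m}$ and $q\le2^{\gamma m}$.
Then for all but a fraction $2^{-2^{\gamma m}}$ of the rules, every initial memory from which the design performs the task gives
\begin{equation}
D\ge(1-\delta)D^*.
\end{equation}
\end{theorem}

The proof occupies Appendices~\ref{app:anatomy}--\ref{app:proof}.
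Its plan is as follows.
Look at the last call in which each state $S_t$ appears.
Either that call computes $S_t$ from $S_{t-1}$, or it does not, in which case $t$ is a \emph{checkpoint}.
The checkpoints cut the run into \emph{chains}.

Dissipation bounds the relative entropy between the real run and a run of the reversed device.
The reversed device also has only forward calls, so it can reproduce a checkpoint only by luck.
Each checkpoint therefore costs almost $m$ bits.

It remains to bound the length of a chain.
A consumer must remember the labels of nearly a whole chain, which allows about $M/h$ steps.
A generator must hold both labels and tags before releasing them, which allows about $M/\ell$ steps.
A forecaster must use almost every label after that label has left on the tape.
Its reverse has to guess these labels, at a cost of $h$ bits each.

\subsection{Attaining the bounds.}
\label{sec:upper}
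The matching designs combine Garner's buffer with Bennett's recursion~\cite{Bennett89} and the periodic erasure of a checkpoint from Refs.~\cite{LV,LTV}.

\begin{theorem}
\label{thm:upper}
There is a constant $C=C(h,c)$ such that, whenever $M\ge2$ and $M':=M-Cm\log M>0$, there are designs with $M$ bits of memory and $O(M^3)$ calls that generate, consume and forecast the pattern of every rule with, respectively,
\begin{equation}
D\le \ell m/M',\qquad D\le hm/M',\qquad D\le h+hm/M'.
\end{equation}
\end{theorem}
\begin{proof}
Suppose the memory holds $S_0$ and $U_{1:j}$, with $j\le2^d$.
Then $S_j$ can be added bitwise to a target register using at most $3^d$ calls and $d$ blank $m$-bit registers, which are returned blank.
Indeed, by induction we can add the midpoint state to a blank register, add $S_j$ to the target starting from the midpoint, and add the midpoint again to clear it.
No work is spent.
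Each device uses this routine in blocks of $k\le M$ steps.
I describe the first block, which starts with $S_0$ in memory and a blank buffer.

The generator has a buffer of $k$ symbols.
It draws $U_{1:k}$ into the buffer, at work $-hk$, and computes the $k$ tags and $S_k$.
It erases $S_0$, at work $m$, and moves $S_k$ into its place.
In each of the $k$ steps it swaps one buffered symbol with the blank cell.
The buffer ends blank, and $D=m/k$.

The consumer has a buffer of $k$ labels.
In step $t$ it blanks the tag in the cell by adding $v(S_{t-1})$, and swaps the label into the buffer.
At the end of the block it computes $S_k$ and erases $S_0$ and the buffer, at work $m+hk$.
So $D=m/k$.

The forecaster acts like the consumer, but copies each label and leaves the cell alone.
It updates its display by adding $S_{t-1}\oplus S_t$.
So $D=h+m/k$.

To use the same list in every step, control all operations by a counter modulo $k$.
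A controlled call consists of a call into a scratch register, a controlled addition, and a second call.
The list then has $O(k^3)$ calls.
Everything besides the buffer occupies $O(m\log M)$ bits.
For a suitable $C$ we may thus take $k=\lceil M'/\ell\rceil$ for the generator and $k=\lceil M'/h\rceil$ otherwise.
\end{proof}

The exceptional set in Theorem~\ref{thm:lower} is so small that the designer may inspect the rule before choosing a design.

\begin{corollary*}
Let $m\to\infty$ with $M/(m\log m)\to\infty$ and $\log M=o(m)$.
For each $m$, fix a family of $2^{2^{o(m)}}$ designs with $M$ bits and $2^{o(m)}$ calls, including those of Theorem~\ref{thm:upper}.
For a fraction $1-o(1)$ of rules, the least dissipation in the family is $(1+o(1))D^*$ for each task.
\end{corollary*}
\begin{proof}
For each fixed $\delta$, apply Theorem~\ref{thm:lower} and a union bound over the family.
Theorem~\ref{thm:upper} gives the converse, because $M'/M\to1$ and $m/M\to0$.
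\end{proof}

Thus $2^{o(m)}$ bits of advice about the rule do not help.
In particular, the lower bounds hold simultaneously for all circuits of $2^{o(m)}$ calls and gates from a fixed finite library.

\section{Discussion}
\subsection{Forecasting and factoring.}
\label{sec:factor}
For a rule given by a small circuit, a lower bound must rest on some hardness assumption, since an efficient inverse would remove the dissipation~\cite{Bennett73}.
For forecasters, the hardness of factoring is enough.

Let $n=p_1p_2$ have $m$ bits, with primes $p_1\equiv3$ and $p_2\equiv7\pmod 8$.
Take as states the squares of the units modulo $n$, and use Eq.~\eqref{eq:pattern} with
\begin{equation}
\pi_u(s)=4^us^2\bmod n\quad(u=0,1),\qquad v(s)=s\bmod4.
\label{eq:gmr}
\end{equation}
These are the claw-free permutations of Goldwasser, Micali and Rivest~\cite{GMR}, written on the quadratic residues.
The pattern has eight symbols and $h=1$, and the first claim of Lemma~\ref{lem:zero} still holds.

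Distinct states have distinct futures.
Indeed, $i$ labels with binary value $j$ lead from $s$ to $4^jy\bmod n$, where $y=s^{2^i}\bmod n$.
If $2^i>m$, the tags for $j=1,\ldots,m$ give the first $m$ base-four digits of $y/n$.
These determine $y$, and hence $s$.

A \emph{circuit forecaster} makes no calls.
In every step it applies the same list of stochastic gates, each acting on at most three bits with specified rational probabilities.
Its $M$-bit memory starts with $S_0$ on display and is otherwise blank.
Each use of a gate is charged only the decrease in the entropy of the bits on which it acts, as though it were perfectly tuned to their statistics~\cite{BMC18,WK}.

\begin{theorem}
\label{thm:factor}
There is a randomized algorithm that takes $n$, a circuit forecaster for Eq.~\eqref{eq:gmr}, a number $0<\delta\le1$ and an integer $T\ge4M/\delta$, and runs in expected time polynomial in $m$, $T$ and the length of the circuit's description.
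If $W_T\le(1-\delta)T$, it factors $n$ with probability at least $\delta/3$.
\end{theorem}

The proof is in Appendix~\ref{app:factor}.
The threshold of one bit is sharp.
The forecaster of Theorem~\ref{thm:upper}, with reversible arithmetic in place of calls, has size polynomial in $m$ and $k$ and costs at most $1+m/k$ per symbol.
It can be built from $n$ alone.
Someone who knows the factors can compute $\pi_u^{-1}$, and so can build a polynomial-size forecaster that costs nothing.

\subsection{Conclusion and outlook.}
Discarded cryptic information is the whole cost of a generator when any map can be built.
With a black-box rule and subexponential resources there is a second cost, present even when the cryptic information is zero.
For the patterns studied here, a buffer that is filled and emptied in blocks is the best remedy to leading order, and it reduces this cost only as $1/M$.

The second cost also separates tasks that information theory treats alike.
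In the range of the Corollary, a generator needs $\ell/h$ times the memory of a consumer to reach the same dissipation, and memory cannot bring a forecaster below $(1-o(1))h$.
A generator with $M_g$ bits feeding a consumer with $M_c$ bits at the same temperature loses, at best, $(1+o(1))\,m(\ell/M_g+h/M_c)$ per symbol.

Several cases remain open.
I have not found matching bounds for $M=O(m\log m)$, or treated devices that make errors or use quantum memory.
The forecaster bounds are for devices that release each symbol before reading the next.
Finally, it would be interesting to derive the two $1/M$ laws for an explicit rule from a standard cryptographic assumption.

\appendix
\section{Anatomy of a run}
\label{app:anatomy}
\subsection{Conventions.}
In Appendices~\ref{app:anatomy}--\ref{app:proof}, let $0<\gamma\le1/11$ and
\begin{equation}
K=\lceil2^{\gamma m}\rceil,\qquad\kappa=\log K,\qquad T=K^3,\qquad Q=K^4 .
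\end{equation}
Fix a design with $m/\gamma\le M\le K$ and $q\le K$.
A \emph{run} lasts $T$ steps, and so makes at most $Q$ calls.
Take $m$ large enough, given $\gamma,h,c$, that $N\ge K^{10}$ and that $K$ dominates the constants below.
The device's random choices are supplied by independent seeds, one per operation.

For a generator, read $U_{1:T}$ from the output and draw $S_0$ afterwards from its conditional distribution given $X_{1:T}$.
Then in all three tasks $(S_0,U_{1:T})$ is uniform for each fixed rule.
Since the $\pi_u$ are permutations,
\begin{equation}
(S_\tau,U_{1:T})\text{ is uniform for each }0\le\tau\le T.
\label{eq:uniform}
\end{equation}

A uniformly random rule can be sampled as it is used.
When a pair $(s,u)$ is evaluated for the first time, we call it \emph{new}, and its value is uniform among the unused values of $\pi_u$.
No experiment below evaluates more than $2K^4$ pairs.
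So, given all earlier evaluations, a new value
\begin{equation}
\begin{aligned}
&\text{lies in a given set of $a$ states with probability at most }2a/N,\\
&\text{has a given tag with probability at most }2^{-c}(1+K^{-5})\le2/3 .
\end{aligned}
\label{eq:lazy}
\end{equation}

\subsection{Checkpoints and chains.}
The idea of reading a pebbling from a list of calls appears in Refs.~\cite{FA,DNW}.
The version needed here also tracks the position of the tape.

A call has an \emph{argument} $s$, a label $u$ and an \emph{answer} $\pi_u(s)$.
The \emph{record} of a run lists its calls from last to first, writing each argument before its answer.
An index $t\in\{0,\ldots,T\}$ is
\begin{itemize}
\item \emph{unseen} if $S_t$ does not occur in the record;
\item \emph{linked} if $t\ge1$ and $S_t$ first occurs as the answer of a call with label $U_t$;
\item a \emph{checkpoint} otherwise.
\end{itemize}
For linked $t$, let $\sigma(t)$ be the step in which that call is made.
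Say that $t$ is \emph{late} if $\sigma(t)>t$, and \emph{timely} otherwise.
Let $F$, $G$ and $J$ count the unseen indices, the checkpoints and the late indices.

If $t$ is linked, the argument of its call is $S_{t-1}$, because $\pi_{U_t}$ is injective.
So $S_{t-1}$ first occurs in the record strictly before $S_t$.
The indices that are not unseen therefore split into $G$ \emph{chains}, each consisting of a checkpoint and the consecutive linked indices after it.
Within a chain the states are distinct and $\sigma$ is non-increasing.
In particular, its late indices come before its timely ones.

Consider only the part of the record from steps $\le\tau$, or only the part from steps $>\tau$.
If a state first occurs in that part as an answer, its \emph{parent} there is the argument and label of that call.
If $t$ is linked and its call lies in the part, the parent of $S_t$ there is $(S_{t-1},U_t)$.

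A \emph{$j$-path} is a pair $e=(s_0,u_{1:j})$, with states $s_i=\pi_{u_i}(s_{i-1})$.
Let $\cL_\tau^j$ be the set of $j$-paths found by following parents $j$ times from some answer, in the part from steps $\le\tau$.
Then $|\cL_\tau^j|\le Q$, and
\begin{equation}
\tau,\ldots,\tau+j\text{ all timely}\ \Longrightarrow\ (S_\tau,U_{\tau+1:\tau+j})\in\cL_\tau^j,
\label{eq:list}
\end{equation}
because each of these indices has $\sigma\le\sigma(\tau)\le\tau$.

\subsection{Two facts about random rules.}
The next lemma and Lemma~\ref{lem:gen} control rare rules by repeating an experiment many times, a method from Refs.~\cite{IK,CGLQ}.

\begin{lemma}
\label{lem:distinct}
For all but a fraction $2^{-2K}$ of rules, $S_0,\ldots,S_T$ are distinct with probability at least $1-1/K$.
\end{lemma}
\begin{proof}
Draw a uniform rule and follow $2K$ independent uniform $T$-paths in turn.
At most $4K^4$ states are met.
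Until a path hits a state already met, its evaluations are new.
By Eq.~\eqref{eq:lazy}, given the earlier paths, it repeats a state with probability at most $(T+1)8K^4/N\le1/(2K)$.
So all the paths repeat a state with probability at most $(2K)^{-2K}$.
For each exceptional rule this probability exceeds $K^{-2K}$.
Dividing gives the claim.
\end{proof}

Given $\pi$, $S_0$ and any word $X_{1:T}$, define $S_t$ using the labels of the word.
Let $\cE$ be the event that $S_0,\ldots,S_T$ are distinct and that each $X_t$ has tag $v(S_{t-1})$.

\begin{lemma}
\label{lem:tags}
Suppose an algorithm makes at most $Q$ calls to a uniform rule and announces $S_0$ and $X_{1:T}$.
Let $F$ count the indices $t$ for which $S_t$ is neither an argument nor an answer of these calls.
Then $\E[\one_\cE(3/2)^{F-2}]\le1$.
\end{lemma}
\begin{proof}
After the announcement, evaluate $(S_{t-1},U_t)$ for $t=1,\ldots,T-1$.
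If the pair is not new, put $\psi_t=1$.
If it is new, put $\psi_t=3/2$ when $v(S_t)$ is the tag announced in $X_{t+1}$, and $\psi_t=0$ otherwise.
By Eq.~\eqref{eq:lazy}, $\E\prod_t\psi_t\le1$.
On $\cE$ no factor vanishes, and every $t\in[1,T-1]$ counted by $F$ gives a new pair.
\end{proof}

\section{The length of a chain}
Put $j_0=\lceil8\kappa\rceil$, $j_1=\lceil(M+4\kappa)/h\rceil$ and $j_2=\lceil(M+13\kappa)/\ell\rceil$.

\begin{lemma}
\label{lem:read}
Fix any rule.
For a consumer or forecaster, each of the following holds with probability at least $1-1/K$:
(i) every chain has at most $j_0$ timely indices;
(ii) every chain has at most $j_1$ late indices.
\end{lemma}
\begin{proof}
(i) The labels after step $\tau$ are independent of $\cL_\tau^{j_0}$.
By Eq.~\eqref{eq:list} and a union bound over $\tau$, the failure probability is at most $TQ2^{-hj_0}\le1/K$.

(ii) Suppose $\tau-j_1+1,\ldots,\tau$ are all late.
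Their calls all lie in steps $>\tau$.
So $U_{\tau-j_1+1:\tau}$ is found by following parents from $S_\tau$ in that part of the record.
That part is a function of $R_\tau$, $S_\tau$, $U_{\tau+1:T}$ and the later seeds.
Fix the last three.
The $2^M$ values of $R_\tau$ then give at most $2^M$ candidate words, while $U_{1:\tau}$ is still uniform by Eq.~\eqref{eq:uniform}.
The failure probability is thus at most $T2^{M-hj_1}\le1/K$.
\end{proof}

A generator can know its future labels, so (i) fails for it.
It is limited instead by the need to store whole symbols.

\begin{lemma}
\label{lem:gen}
Outside a fraction $2^{-2K}$ of rules, determined by the design alone, the following holds.
In a generator's run, with probability at least $1-2/K$, every chain has at most $j_2+1$ timely indices.
\end{lemma}
\begin{proof}
Write $j=j_2$, and note that $j+1\le K$ since $\ell\ge2$.
Consider $j+1$ steps of the design on blank cells.
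Say that they \emph{recite} the $j$-path $e$ if
\begin{itemize}
\item the states $s_0,\ldots,s_j$ of $e$ are distinct;
\item for $1\le i\le j$, output $i$ has label $u_i$ and output $i+1$ has tag $v(s_i)$;
\item none of the pairs $(s_{i-1},u_i)$ is called during these steps.
\end{itemize}
For a given rule, call $e$ \emph{storable} if some initial memory value recites it with probability at least $K^{-8}$.
Call the rule exceptional if more than a fraction $K^{-4}$ of all $j$-paths are storable.

Take a rule that is not exceptional.
If a chain has $j+2$ timely indices, then $\tau,\ldots,\tau+j$ are timely for some $\tau\le T-j-1$.
The path $e=(S_\tau,U_{\tau+1:\tau+j})$ lies in $\cL^j_\tau$.
Its states are distinct and occur in no call after step $\tau$, so the next $j+1$ steps recite it.
By Eq.~\eqref{eq:uniform}, this path is storable with probability at most $K^{-4}$.
Given the first $\tau$ steps, the probability that the next steps recite some non-storable member of $\cL^j_\tau$ is at most $QK^{-8}=K^{-4}$.
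Summing over $\tau$ gives $2/K$.

To count the exceptional rules, perform $2K$ trials with a single rule.
In each trial choose a memory value and a $j$-path $e$ independently and uniformly, run the design for $j+1$ steps, and then evaluate the rule along $e$.
The trial succeeds if $e$ was recited and none of its pairs was evaluated in an earlier trial.
All the trials together evaluate at most $K^4$ pairs.

For a fixed exceptional rule, each state of $e$ is uniform.
So $e$ contains a pair from an earlier trial with probability at most $jK^4/N\le K^{-4}/2$.
Given the earlier trials, the success probability is therefore at least
\[
\tfrac12K^{-4}\cdot2^{-M}\cdot K^{-8}.
\]
For a uniform rule, the labels of $e$ match the output with probability $2^{-hj}$.
Success then needs $j$ new evaluations, each with a tag already announced.
By Eq.~\eqref{eq:lazy}, given the earlier trials, the success probability is at most
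\[
2^{-\ell j}(1+K^{-5})^j\le2\cdot2^{-M}K^{-13}.
\]
Comparing the probabilities that every trial succeeds, the fraction of exceptional rules is at most $(4/K)^{2K}\le2^{-2K}$.
\end{proof}

\section{The reversed device}
\label{app:reverse}
Fix a task.
Let $\cB$ contain at least a fraction $2^{-K-1}$ of the set $\Pi$ of all rules.
Suppose that for each $\pi\in\cB$ we have chosen an initial memory from which the design performs the task for $T$ steps, with
\begin{equation}
W_T\le T(W_{\rm tape}+d).
\label{eq:cheap}
\end{equation}
Let $\omega$ list the contents of memory and cell before and after every operation.
Let $P$ be the distribution of $(\pi,S_0,\omega)$ when $\pi$ is uniform on $\cB$, and let $\E$ denote its expectation.

Suppose the $i$th internal operation of the run is $\Lambda_i$, with input $Z_i$ and output $Z_i'$.
Define $\tilde\Lambda_i(z|z')=P(Z_i=z|Z'_i=z')$, choosing any distribution where this is undefined.
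The rule has been averaged out, so $\tilde\Lambda_i$ is one fixed map.

The \emph{reversed experiment} draws $\pi\in\Pi$, $S_0$ and $R_T$ independently and uniformly.
For a generator or forecaster it also draws $U_{1:T}$ uniformly, and loads the tape with the resulting $X_{1:T}$.
For a consumer the tape starts blank.
The experiment then goes through the steps and their operations in reverse order, with $\tilde\Lambda_i$ in place of $\Lambda_i$.
Calls are their own inverses and are unchanged, so they are made in the order of the record.
For a consumer, $X_{1:T}$ now means the word left on the tape.
Write $\tilde P$ and $\tilde\E$ for the resulting distribution and expectation, and put
\[
\Delta=\E\log(P/\tilde P).
\]
For any positive function $\Phi$ of $(\pi,S_0,\omega)$, Jensen's inequality gives
\begin{equation}
\E\log\Phi\le\Delta+\log\tilde\E\Phi .
\label{eq:var}
\end{equation}
The next lemma is a form of the familiar relation between dissipation and time reversal~\cite{KPV}.

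\begin{lemma}
\label{lem:kl}
$\Delta\le Td+4K$.
\end{lemma}
\begin{proof}
Let $f(\omega)=\prod_i\Lambda_i(Z'_i|Z_i)$ and $b(\omega)=\prod_i\tilde\Lambda_i(Z_i|Z'_i)$.
Apply Eq.~\eqref{eq:landauer} to the distribution of $Z_i$ under $P$:
\[
\E w_i(Z_i)\ge H(Z_i)-H(Z_i')=H(Z_i|Z_i')-H(Z_i'|Z_i)
=\E\log\frac{\Lambda_i(Z'_i|Z_i)}{\tilde\Lambda_i(Z_i|Z'_i)}.
\]
Summing and using Eq.~\eqref{eq:cheap} gives $\E\log(f/b)\le T(W_{\rm tape}+d)$.
On the support of $P$,
\[
P\le|\cB|^{-1}2^{-\alpha hT}f,\qquad
\tilde P=|\Pi|^{-1}2^{-m-M}2^{-\tilde\alpha hT}b .
\]
Here $(\alpha,\tilde\alpha)$ is $(0,1)$ for a generator, $(1,0)$ for a consumer and $(1,1)$ for a forecaster.
In each case $(\alpha-\tilde\alpha)h=W_{\rm tape}$.
Hence $\Delta\le Td+(K+1)+m+M$.
\end{proof}

\begin{lemma}[Checkpoints]
\label{lem:check}
In each task, $(m-9\kappa)\,\E[G\one_\cE]\le\Delta+K$.
\end{lemma}
\begin{proof}
Let $\lambda=N/K^9$, and work in the reversed experiment.

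\emph{Generators and forecasters.}
Condition on $\cE$, $X_{1:T}$, $R_T$ and the seeds.
Reveal the record one entry at a time, together with each entry's index on the path $S_0,\ldots,S_T$ if it has one.
Every checkpoint is created at the first occurrence of its state, in one of two ways.

First, the entry may be an argument.
Its value is determined by what has already been revealed.
Let $\theta$ exchange two states that have the same tag and have not yet occurred.
The substitution $\pi_u\mapsto\theta\pi_u\theta$, $S_0\mapsto\theta S_0$ preserves the distribution of $(\pi,S_0,U_{1:T})$ and sends each $S_t$ to $\theta S_t$.
It also preserves the conditioning and everything revealed.
So all states with a given tag that have not yet occurred are equally likely to lie on the path.
The argument thus creates a checkpoint with probability at most $(T+1)/(2^{-c}N-2Q)\le K^4/N$.

Second, the entry may be the answer to a pair that has not been called before and is none of the pairs $(S_{t-1},U_t)$.
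Condition further on the whole path.
This fixes $T$ values of the rule and leaves the pair new.
By Eq.~\eqref{eq:lazy}, its answer lies on the path with probability at most $2(T+1)/N\le K^4/N$.

There are at most $2Q$ entries, so $\tilde\E[\lambda^G|\cE]\le(1+\lambda K^4/N)^{2Q}\le2$.
Now apply Eq.~\eqref{eq:var} to $\Phi=\lambda^{G\one_\cE}$.

\emph{Consumers.}
Extend the record by calling $(S_{t-1},U_t)$ for $t=1,\ldots,T$ after the reversed run.
Let $Y$ count the new pairs in the extended record whose answer has already occurred in it.
The reversed consumer learns about $\pi$ only through its calls.
So Eq.~\eqref{eq:lazy} gives $\tilde\E\lambda^Y\le(1+8\lambda K^4/N)^{2K^4}\le2$.
If $t\ge1$ is a checkpoint, then $S_t$ occurs before it is first returned by the pair $(S_{t-1},U_t)$.
On $\cE$ these pairs are distinct, so $G\one_\cE\le Y+1$.
Equation~\eqref{eq:var} with $\Phi=\lambda^Y$ now gives $\E[G\one_\cE]\log\lambda\le\Delta+1+\log\lambda\le\Delta+K$.
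\end{proof}

\begin{lemma}[Unseen indices]
\label{lem:unseen}
For a consumer, $\E[F\one_\cE]\le2\Delta+4$.
For a generator or forecaster, $P(\cE\text{ and }F\ge8K+2)\le2^{1-K}$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:tags} applies to the reversed consumer, and gives $\tilde\E(3/2)^{F\one_\cE}\le1+9/4<4$.
The first claim follows from Eq.~\eqref{eq:var}, since $\log(3/2)>1/2$.

For the second claim, run the design forwards with $\pi\in\Pi$, $R_0$ and $S_0$ independent and uniform.
Feed a generator blank cells.
Feed a forecaster, at each step, the tag of the state it currently displays together with a uniform label.
Lemma~\ref{lem:tags} applies to this experiment, so the event has probability at most $(2/3)^{8K}\le2^{-4K}$ in it.
A correct forecaster receives exactly these tags in its real run.
So, for both tasks, each outcome is at most $2^{K+1+M+m}\le2^{3K+1}$ times more likely under $P$ than in this experiment.
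\end{proof}

\begin{lemma}[Late indices]
\label{lem:late}
For a generator or forecaster, $(h-2/m)\,\E J\le\Delta+(\log m)\,\E G$.
\end{lemma}
\begin{proof}
If $S_t$ has no parent in the part of the record from steps $>t$, put $\phi_t=1$.
If it has one, put $\phi_t=2^h(1-1/m)$ when the parent's label is $U_t$, and $\phi_t=1/m$ otherwise.
The former happens exactly when $t$ is late.
The latter implies that $t$ is a checkpoint.
Hence $\log\prod_{t=1}^T\phi_t\ge(h-2/m)J-G\log m$.

In the reversed experiment, condition on $\pi$, $S_T$, $U_{t+1:T}$ and steps $T,\ldots,t+1$.
This determines $S_t$, its parent, and $\phi_{t+1},\ldots,\phi_T$.
The device has not yet reached cell $t$, so $U_t$ is still uniform by Eq.~\eqref{eq:uniform}.
The conditional mean of $\phi_t$ is therefore at most $1$.
Thus $\tilde\E\prod_t\phi_t\le1$, and Eq.~\eqref{eq:var} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
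\label{app:proof}
Here $o(\cdot)$ refers to letting first $m\to\infty$ and then $\gamma\to0$, uniformly over designs.
Thus $\kappa=o(m)$ and $m=o(M)$, and
\[
j_0=o(m),\qquad j_1=(1+o(1))M/h,\qquad j_2=(1+o(1))M/\ell .
\]
Call a rule \emph{cheap} if, from some initial memory, the design performs the task for $T$ steps and satisfies Eq.~\eqref{eq:cheap} with $d=(1-\delta)D^*$.
Suppose that more than a fraction $2^{-K}$ of rules are cheap.
Remove the exceptions of Lemmas~\ref{lem:distinct} and~\ref{lem:gen}.
The remaining set $\cB$ satisfies the hypotheses of Appendix~\ref{app:reverse}, and $P(\cE)\ge1-1/K$.

Write $g=\E[G\one_\cE]$.
Since $TD^*\ge K^2$, Lemmas~\ref{lem:kl} and~\ref{lem:check} give
\begin{equation}
\Delta\le(1-\delta+o(1))\,TD^*,\qquad g\le(1-\delta+o(1))\,TD^*/m .
\label{eq:budget}
\end{equation}
In particular $\E G\le g+(T+1)/K=O(T/m)$.
For a generator or forecaster, Lemma~\ref{lem:late} then yields
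\begin{equation}
\E J\le(1-\delta)\,TD^*/h+o(T).
\label{eq:J}
\end{equation}
In each task Lemma~\ref{lem:unseen} gives $\E[F\one_\cE]=o(T)$.
For a consumer this uses $D^*=o(1)$.

Now count the indices by type.
By Lemmas~\ref{lem:read} and~\ref{lem:gen}, there is an event contained in $\cE$, of probability $1-o(1)$, on which
\[
T\le\begin{cases}
F+J+G\,(j_2+2)&\text{for a generator,}\\
F+G\,(j_0+j_1+1)&\text{for a consumer,}\\
F+J+G\,(j_0+1)&\text{for a forecaster.}
\end{cases}
\]
Multiply by the indicator of this event, take expectations, and use Eqs.~\eqref{eq:budget} and~\eqref{eq:J}.
\begin{itemize}
\item For a generator, $\E J=o(T)$ and $g(j_2+2)\le(1-\delta+o(1))T$.
\item For a consumer, $g(j_0+j_1+1)\le(1-\delta+o(1))T$.
\item For a forecaster, $g(j_0+1)=o(T)$ and $\E J\le(1-\delta+o(1))T$.
\end{itemize}
Each case gives $1-o(1)\le1-\delta+o(1)$.
This is false once $\gamma$ is small enough and $m$ is large enough.
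So at most a fraction $2^{-K}\le2^{-2^{\gamma m}}$ of rules are cheap.

Finally, take a rule that is not cheap and a device that performs the task for it.
By stationarity of the pattern, each successive block of $T$ steps performs the same task, from the memory left by the previous block.
Each block therefore costs more than $T(W_{\rm tape}+d)$.
The work in an incomplete block is bounded below, so $D\ge d$. \qed

\section{Proof of Theorem~\ref{thm:factor}}
\label{app:factor}
Let the circuit have $\nu$ gates.
The algorithm can simulate it, because squaring a random unit samples $S_0$.

\emph{Learning to reverse the gates.}
Simulate $L=\lceil400\nu/\delta\rceil$ independent runs of $T$ steps.
For a given step and gate, let $p$ be the joint distribution of the gate's input $A$ and output $A'$.
Padding with zeros if necessary, regard it as a distribution on $64$ values.
Estimate it by $\hat p=(\text{count}+1)/(L+64)$.
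A binomial count satisfies $\E[1/(\text{count}+1)]\le1/((L+1)p)$.
By Jensen's inequality, the mean of $\sum p\log(p/\hat p)$ is then at most
\[
\log\frac{L+64}{L+1}\le\frac{\delta}{4\nu}.
\]
The reversed gate replaces $a'$ by $a$ with probability $\hat p(a|a')$.

Fix these estimates and a step $t$, and let $\omega$ be the history of that step.
Let $f(\omega)$ and $b(\omega)$ be the products of its forward and reversed transition probabilities.
A gate costs $H(A)-H(A')=H(A|A')-H(A'|A)$.
By the chain rule, $-\E\log\hat p(A|A')$ exceeds $H(A|A')$ by at most $\sum p\log(p/\hat p)$.
So the work $w_t$ of the step satisfies
\begin{equation}
\E\log(f/b)\le w_t+\xi_t,
\label{eq:gates}
\end{equation}
where $\xi_t$ has mean at most $\delta/4$ over the estimates.

\emph{Reversing one step in both ways.}
Suppose the memory value $r$ displays $s$, and put $y_u=\pi_u^{-1}(s)$.
Let $\beta_u(r)$ be the probability that the reversed step, started from memory $r$ and cell $(v(y_u),u)$, ends with $y_u$ on display.
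Every real history ending in $r$ is, read backwards, such a success for $u=0$ or $u=1$.
So the sum of $b(\omega)$ over these histories is at most $\beta_0+\beta_1$.
Jensen's inequality gives
\[
\E\log\frac{P(\omega|R_t)}{b(\omega)}\ge-\E\log(\beta_0+\beta_1)\ge-\frac{\E[\beta_0\beta_1]}{\ln2},
\]
where the last step uses $\beta_0+\beta_1\le1+\beta_0\beta_1$.
On the other hand, $R_{t-1}$ determines the incoming tag, and the incoming label is an independent fair bit.
So $P(\omega)=\frac12P(R_{t-1})f(\omega)$.
Together with Eq.~\eqref{eq:gates}, this yields
\[
\frac{\E[\beta_0\beta_1]}{\ln2}\ge1-w_t-\xi_t-H(R_t)+H(R_{t-1}).
\]
Average over $t\in\{1,\ldots,T\}$ and over the estimates.
The entropies telescope, and $M/T\le\delta/4$.
Hence the mean of $\beta_0\beta_1$ is at least $(\delta/2)\ln2>\delta/3$.

\emph{Finding a factor.}
Choose $t$ uniformly, and sample $R_t$ from a fresh simulation.
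Run the reversed step from this memory, independently for each of the eight cell values.
With probability at least $\delta/3$, the eight displayed results include both $y_0$ and $y_1$.
These are quadratic residues with $y_0^2\equiv(2y_1)^2\pmod n$.
Modulo $p_2$, the number $2$ is a residue and squaring is injective on residues, so $y_0\equiv2y_1$.
Modulo $p_1$, the number $2$ is a non-residue, so $y_0\not\equiv2y_1$.
Thus $\gcd(y_0-2y_1,n)=p_2$, and the algorithm finds it by trying all pairs of results. \qed

\end{document}
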